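# The Value of ACK/NACK Feedback for the Average Age of Information with Hybrid ARQ under a Resource Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Status updating with hybrid automatic repeat request (HARQ) is studied under a constraint $C$ on the average number of transmissions per slot, when feedback is limited or absent. Packets are decoded independently, and their error probability is any known non-increasing function of the number of retransmissions. It is shown that, for every such function and every $C$, perfect ACK/NACK feedback reduces the minimum average *age of information* by a factor of at most $1/(2\ln2-1)\approx2.589$, and that this constant is best possible. For each $C\le0.137$, the worst-case factor is determined exactly, up to an additive term of one slot in the age. For a source that may request $q$ acknowledgments per packet, the leading term of the minimum age as $C\to0$ is derived. In this limit, the worst-case factor relative to full feedback is $1+2/q+O(q^{-3/2})$.

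## I. Introduction

The *age of information* (AoI) measures how old the freshest update at a destination is [2]. Ceran, Gündüz and György [1] minimize its long-term average for a source that uses HARQ and has a limited transmission budget. In their model, the code and the channel enter only through the error probability $g(r)$ of the $r$th retransmission, and every transmission is acknowledged.

Their numerical results compare ARQ with feedback, HARQ with feedback, and a baseline without feedback that sends each update once. Feedback gives a considerable gain, although they remark that it may be costly. One case is missing from this comparison. Combining takes place at the receiver and needs no feedback, so a source that hears nothing can still send several copies of each packet.

Our goal is to determine how much feedback can be worth once such blind retransmissions are allowed. For ARQ at small budgets, the gain is a factor below $2$. One might expect combining to reduce the gain, since it makes decoding more predictable. We show that combining can increase it, and we find by exactly how much.

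Our results, all for the channel model of [1], are the following:

- For every $g$ and every budget, a periodic policy without feedback is within a factor $\kappa=1/(2\ln2-1)$ of the optimum with full feedback. No smaller constant works, even if all randomized and aperiodic policies without feedback are allowed.
- For each budget $C\le\sqrt{\kappa/2}-1\approx0.1377$, the worst-case factor is found exactly, up to one slot of age. The extremal error profiles come from a hypergeometric function.
- With $q$ acknowledgments per packet, the leading term of the optimal age as $C\to0$ is found for every $g$.
- In that limit, the worst-case factor is $1+2/q+O(q^{-3/2})$.

### A. Related Work

For an energy harvesting source with an infinite battery and an erasure channel, Feng and Yang [3] find the optimal age with and without feedback. The ratio is $1+p$, where $p$ is the erasure probability. Related comparisons cover a finite battery [4] and a finite number of transmission opportunities [5]. Rate-constrained updating with imperfect or delayed feedback is studied in [6], [7]. These works do not treat a general combining gain.

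For coded updates over an erasure channel, Yates et al. [8] show that optimized fixed redundancy essentially matches incremental redundancy with feedback. Open-loop schedules with several blocklengths are studied in [9], HARQ with waiting in [10], and optimal preemption for general service times in [11]. To our knowledge, the worst-case value of feedback over all HARQ error profiles has not been considered.

We use several known ideas. The quadratic potential in our lower bound is the differential cost of idling, as in [11]. The ratio $m_k$ below is the cost of a restart strategy of Luby, Sinclair and Zuckerman [12], and Lemma 3 is an age counterpart of their comparison of this cost with $k/F_k$. The placement of a few acknowledgments has been optimized for throughput [13], and square-root spacing rules are classical in inspection scheduling [14].

## II. System Model and Problem Formulation

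Time is slotted. In each slot the source idles, generates and transmits a new packet, or retransmits the packet it sent in the previous slot. As in [1], idling or generating a new packet discards the old one. A packet may be sent at most $R=r_{max}+1$ times, where $R=\infty$ is allowed.

An *error profile* is a non-increasing sequence $g(r)$, $0\le r<R$, with $0<g(0)<1$ and $g(r)>0$ for $r<r_{max}$. It is known to the source. Put
$$S_k=\prod_{r<k}g(r),\qquad F_k=1-S_k .$$
Each packet has an independent decoding time $N$, with $\Pr(N>k)=S_k$ for $k\le R$. It is decoded at its $N$th transmission, if that transmission takes place. Later copies use up budget and have no other effect.

Let $\delta_t$ be the age at the start of slot $t$, with $\delta_1=1$. If a packet is decoded in slot $t$, then $\delta_{t+1}=N$. Otherwise $\delta_{t+1}=\delta_t+1$.

After a transmission, the source may request an ACK/NACK. The reply is immediate and error-free, and says whether the current packet has been decoded. At most $q$ requests are allowed per packet. Policies may be randomized and may use all past replies.

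**Problem 1.** For $C\in(0,1]$,
$$\text{minimize}\quad\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t=1}^T\delta_t\qquad\text{subject to}\quad\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t=1}^T\mathbb 1[\text{transmit in slot }t]\le C .$$

Denote the infimum by $J_q(C)$. Then $J_\infty$ is the optimum studied in [1], and $J_0$ is the optimum without feedback.

## III. Lagrangian Relaxation and the Optimal Age at Small Budgets

A *plan* $P$ describes the treatment of one packet. It consists of a finite length $1\le k\le R$ and request times $0<k_1<\dots<k_s\le k$, where $s\ge0$. The packet is sent until an ACK arrives or $k$ copies have been sent. With $k_0=0$ and $k_{s+1}=k$, the expected number of transmissions is
$$\tau(P)=\sum_{i=0}^s(k_{i+1}-k_i)S_{k_i}.$$

Let $Z$ be the conditional probability, given the replies, that the packet was lost. It equals $0$ after an ACK and $S_k/S_{k_s}$ otherwise, so $\mathbb EZ=S_k$. Define
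$$A(P)=\frac{\tau(P)\,(1-\mathbb EZ^2)}{F_k^2},\qquad B_k=\mathbb E[N\mid N\le k]. \tag{1}$$
Equivalently,
$$A(P)=\frac{\tau(P)}{F_k}\left(1+\frac{\mathbb E[Z(1-Z)]}{F_k}\right).$$
The first factor is the number of transmissions per delivery. The second charges for the source's uncertainty about the outcome.

The plan of length $k$ with no requests, and the plan with a request after every copy, have the respective values
$$A_k=\frac{k(2-F_k)}{F_k},\qquad m_k=\frac{\sum_{r<k}S_r}{F_k}=B_k+\frac{k(1-F_k)}{F_k}. \tag{2}$$
Every plan of length $k$ satisfies $A(P)\ge\tau(P)/F_k\ge m_k$.

**Lemma 1.** *For every $\eta>0$,*
$$J_q(C)+\tfrac12+\eta C\ \ge\ \inf_P\Big(B_k+\sqrt{2\eta A(P)}\Big),$$
*where $P$ ranges over the plans with at most $q$ requests and $k$ is the length of $P$.*

*Proof.* See Appendix A. ∎

Let $\Lambda_q$ be the infimum of $A(P)$ over the same plans.

**Theorem 1.** *For every error profile and every $q\in\{0,1,\dots,\infty\}$,*
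$$\lim_{C\to0}2C\,J_q(C)=\Lambda_q .$$

*Proof.* Lemma 1 with $\eta=\Lambda_q/(2C^2)$ and $B_k\ge1$ gives $J_q(C)\ge\Lambda_q/(2C)+1/2$. For each plan $P$, Appendix B constructs a feasible policy with age at most $A(P)/(2C)+O(1)$ as $C\to0$. ∎

That policy uses the same plan for every packet, and then waits for a time proportional to $1-Z$.

## IV. AoI without Feedback under an Average Cost Constraint

Fix a finite $k\le R$ and $c\in(0,1]$, and put $\theta=k/c$. The *periodic policy* generates packets in the slots $1+\lfloor l\theta+U\rfloor$, $l\ge0$, where $U$ is uniform on $[0,1)$. It sends each packet $k$ times.

**Lemma 2.** *The periodic policy has transmission rate $c$ and average age at most $A_k/(2c)+B_k-3/8$.*

*Proof.* See Appendix B. ∎

Define
$$\varphi(f)=\frac f{2-f},\qquad\mu=\int_0^1\varphi(f)\,df=2\ln2-1,\qquad\kappa=\frac1\mu .$$
For $f,t\in[0,1]$ we have $\varphi(ft)\ge\varphi(f)\varphi(t)$, because $(2-f)(2-t)-(2-ft)=2(1-f)(1-t)$. Integrating over $t$ gives
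$$\frac1f\int_0^f\varphi\ \ge\ \mu\,\varphi(f). \tag{3}$$

**Lemma 3.** *For every finite $k\le R$, there is a $j\le k$ with $A_j\le\kappa m_k$.*

*Proof.* Let $A=\min_{j\le k}A_j$, so that $j\ge A\varphi(F_j)$ for all $j\le k$. The quantile function of $N$ is then at least $A\varphi$ on $(0,F_k]$. Its average over this interval is $B_k$, so (3) gives $B_k\ge A\mu\varphi(F_k)$. By (2),
$$m_k\ge A\,\frac{\mu F_k+1-F_k}{2-F_k}\ge A\mu ,$$
where the last step uses $\mu<1/2$. ∎

**Theorem 2.** *For every error profile and every $C\in(0,1]$,*
$$J_0(C)\le\frac{J_\infty(C)}{2\ln2-1},$$
*and some periodic policy meets this bound. The inequality fails, for some profile and budget, if $1/(2\ln2-1)$ is replaced by any smaller constant.*

*Proof.* Put $y_k=m_k/(2C)$, $b_k=B_k-1/2$ and $v=\inf_k(y_k+b_k/2)$. With $\eta=v/C$,
$$b_k+\sqrt{2\eta m_k}=b_k+2\sqrt{vy_k}\ge b_k+2\min\{v,y_k\}\ge2v .$$
Lemma 1 therefore gives $J_\infty(C)\ge v$.

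For any $k$, choose $j$ by Lemma 3. Since $B_j\le B_k$, $b_k\ge1/2$ and $\kappa>5/2$,
$$\frac{A_j}{2C}+B_j-\frac38\ \le\ \kappa y_k+b_k+\frac18\ \le\ \kappa y_k+\frac54b_k\ \le\ \kappa\Big(y_k+\frac{b_k}2\Big).$$
The left side attains its minimum over $j$, because $A_j\ge j$. By Lemma 2, the minimizing periodic policy has age at most $\kappa v$.

For sharpness, take $R=n\ge2$ and
$$S_k=\frac{n-k}{n+k},\qquad\text{that is,}\qquad g(r)=1-\frac{2n}{n^2+n-r^2-r}. \tag{4}$$
This profile is decreasing, and $A_k=n$ for every $k$. Hence $\Lambda_0=n$, while $\Lambda_\infty\le\sum_{k<n}S_k\le\mu n+1$. Apply Theorem 1 and let $n\to\infty$. ∎

The upper bound does not use the monotonicity of $g$. The profile (4) is extremal because it makes all repetition lengths equally good for a blind source.

At a fixed budget, the decoding delay $B_k$ also matters, and a blind source can randomize between rates and repetition lengths. The extremal profile must then equalize the Lagrangian expression of Lemma 1. This leads to the function
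$$\nu(\varepsilon)=1-\frac{\Gamma\big(\frac{1+\alpha}2\big)\,\Gamma\big(1-\frac\alpha2\big)}{2\,\Gamma\big(1+\frac\alpha2\big)\,\Gamma\big(\frac{3-\alpha}2\big)},\qquad\alpha(1-\alpha)=\varepsilon\in(0,1]. \tag{5}$$
Either root $\alpha$ may be used, and $\nu(\varepsilon)$ is real and positive even when $\alpha$ is complex. Define
$$\rho(C)=\frac C{1+2C}\ \max_{C/2\le\varepsilon\le1}\ \frac{2\varepsilon-C}{\varepsilon\,\nu(\varepsilon)}. \tag{6}$$

**Theorem 3.** *Let $0<C\le\sqrt{\kappa/2}-1$. Every error profile satisfies*
$$J_0(C)\le\rho(C)\,J_\infty(C)+1 .$$
*Moreover, there is a sequence of error profiles along which $J_\infty(C)\to\infty$ and $J_0(C)/J_\infty(C)\to\rho(C)$.*

*Proof.* See Appendices C and D. ∎

## V. AoI with a Limited Number of Acknowledgments

We next ask how quickly the loss disappears as acknowledgments are added. By Theorem 1, the worst-case factor at small budgets is
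$$\kappa_q=\sup_{g}\ \lim_{C\to0}\frac{J_q(C)}{J_\infty(C)}=\sup_g\frac{\Lambda_q}{\Lambda_\infty},$$
where the supremum is over all error profiles, with any $r_{max}$. The proof of Theorem 2 shows that $\kappa_0=\kappa$.

**Theorem 4.** *As $q\to\infty$,*
$$\kappa_q=1+\frac2q+O(q^{-3/2}).$$

*Proof.* See Appendix E. ∎

The upper bound comes from a simple rule: request an acknowledgment whenever $\sqrt{S_k}$ crosses a point of a grid with spacing $1/q$. Thus, at small budgets, the number of acknowledgments needed for a given relative loss can be bounded independently of the code and of $r_{max}$.

## VI. Numerical Results

The following values are evaluated from the formulas above. Consider first the profile $g(r)=0.5^{r+1}$ with $r_{max}=3$, used in [1]. As $C\to0$, the product of $2C$ and the age tends to $3$ for the baseline of [1], and to $2$ for ARQ with feedback. Theorem 1 gives the optimal values.

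| $q$ | Optimal length | Request times | $\Lambda_q$ |
|---|---|---|---|
| 0 | 2 | none | 2.571 |
| 1 | 2 | 1 | 1.898 |
| 2 | 3 | 1, 2 | 1.674 |
| 3 | 4 | 1, 2, 3 | 1.644 |
| $\ge4$ | 4 | 1, 2, 3, 4 | 1.642 |

For $1\le q\le3$, the optimal plan leaves its last retransmission unacknowledged.

For the profile (4), the ratio $\Lambda_0/\Lambda_\infty$ is $2.04$, $2.22$ and $2.39$ at $n=5$, $8$ and $16$. Four retransmissions therefore suffice to exceed the ARQ limit of $2$. Finally, (6) gives $\rho(0.01)\approx2.55$, $\rho(0.05)\approx2.41$ and $\rho(0.1)\approx2.26$.

## VII. Conclusions

We have shown that, over all error profiles and budgets in the model of [1], the worst-case value of ACK/NACK feedback is a factor of exactly $1/(2\ln2-1)$ in average age. We have also found the worst-case factor, up to one slot of age, for each budget up to $0.137$. In the small-budget limit, $q$ acknowledgments per packet reduce the worst-case relative loss to about $2/q$. The exact factor at larger fixed budgets, and the exact values of $\kappa_q$ for finite $q\ge1$, remain open.

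## Appendix

### A. Proof of Lemma 1

Call a packet *successful* if it is ever decoded, and count the initial update as a successful packet generated at time $0$. Let $a_t$ be $t$ minus the generation slot of the latest successful packet generated before slot $t$. Then
$$\delta_t=\begin{cases}a_t+a_G,&\text{if }G<t<G+N\text{ for a successful packet generated in slot }G,\\ a_t,&\text{otherwise.}\end{cases} \tag{7}$$

Fix a policy and a horizon $T$, and make the policy idle after slot $T$. Copies sent after an ACK can be replaced by idle slots without changing the age.

Let $\mathcal G_t$ be generated by the source's private randomness and all replies concerning packets generated before slot $t$. The decision to generate a packet in slot $t$ is $\mathcal G_t$-measurable. So is that packet's plan, which records what the policy does as long as it receives only NACKs.

Let $\ell$ be the infimum in the lemma, and put
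$$x_t=\mathbb E[a_t\mid\mathcal G_t],\qquad h(x)=\ell x-\frac{x^2}2 .$$
Then
$$x+h(x+1)-h(x)=\ell-\tfrac12 . \tag{8}$$

Charge $a_t$ to slot $t$. If a packet is generated in that slot with a plan of length $k$, also charge $a_t(N-1)\mathbb 1[N\le k]$, together with $\eta$ times the packet's number of transmissions. By (7), the charges add up to the Lagrangian cost of the first $T$ slots.

We claim that, given $\mathcal G_t$, the charge plus $h(x_{t+1})-h(x_t)$ has mean at least $\ell-1/2$. If no packet is generated, then $x_{t+1}=x_t+1$ and the claim is (8).

Otherwise $a_{t+1}=1+a_t\mathbb 1[N>k]$. The new decoding time is independent of $(\mathcal G_t,a_t)$, so $x_{t+1}=1+Zx$, where $x=x_t$. The mean in question is
$$x+xF_k(B_k-1)+\eta\tau(P)+\mathbb Eh(1+Zx)-h(x).$$
By (8) and $\mathbb EZ=1-F_k$, it exceeds $\ell-1/2$ by
$$\eta\tau(P)+\frac{x^2}2(1-\mathbb EZ^2)-xF_k(\ell-B_k)\ \ge\ xF_k\Big(\sqrt{2\eta A(P)}+B_k-\ell\Big)\ \ge\ 0 .$$
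The first step is the arithmetic-geometric mean inequality. This proves the claim.

Since $h\le\ell^2/2$, summing over $t$ shows that the expected Lagrangian cost is at least $(\ell-1/2)T+h(1)-\ell^2/2$. Divide by $T$, let $T\to\infty$, and use the constraint. ∎

### B. Proof of Lemma 2 and Achievability in Theorem 1

*The periodic policy.* Generation slots are at least $\lfloor\theta\rfloor\ge k$ apart, so the policy is well defined and has rate $k/\theta=c$. Write $F=F_k$.

Suppose that two consecutive successful packets are generated $Y$ slots apart, and that the second has decoding time $N$. By (7), this pair contributes $Y(Y+1)/2+Y(N-1)$ to the total age.

Given that packet $l$ is successful, the next success comes $K$ packets later. Here $K$ is geometric, with $\mathbb EK=1/F$ and $\mathbb EK^2=(2-F)/F^2$. Given $K$, the uniform phase makes $Y$ a rounding of $K\theta$, with mean $K\theta$ and variance at most $1/4$. The time $N$ is independent of $Y$ and has mean $B_k$. Successes occur at rate $F/\theta$, so the average age is at most
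$$\frac F\theta\left[\frac{\theta^2(2-F)}{2F^2}+\frac18+\frac\theta F\Big(B_k-\frac12\Big)\right]\le\frac{A_k}{2c}+B_k-\frac38 .$$

*A general plan.* Fix $P$ of length $k$, and put $F=F_k$ and $\theta=\tau(P)/(CF)$. Use $P$ for every packet, and generate packet $l+1$ exactly
$$d_l=k+\lceil\theta(1-Z_l)\rceil$$
slots after packet $l$. The $d_l$ are i.i.d. and bounded, with $\theta F\le\mathbb Ed_l\le\theta F+k+1$. The transmission rate is $\tau(P)/\mathbb Ed_l\le C$.

Let $X_l$ be the age when packet $l$ is generated, and let $I_l$ indicate that this packet is lost. Then $X_{l+1}=I_lX_l+d_l$, and $X_l$ is independent of $(I_l,Z_l)$. Hence $\mathbb EX_l\to\mathbb Ed_1/F=\theta+O(1)$.

By (7), the contribution of packet $l$ to the total age is at most $d_lI_lX_l+d_l(d_l+1)/2+kX_l$. Since $\mathbb E[I_l\mid Z_l]=Z_l$, the mean of this bound tends to
$$\theta^2\,\mathbb E\Big[Z(1-Z)+\frac{(1-Z)^2}2\Big]+O(\theta)=\frac{\theta^2}2(1-\mathbb EZ^2)+O(\theta).$$

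By Hoeffding's inequality, at most $T/\mathbb Ed_1+T^{2/3}$ packets are generated in the first $T$ slots, except with probability $o(T^{-2})$. The total age in these slots never exceeds $T^2$. The average age is therefore at most
$$\frac{\theta(1-\mathbb EZ^2)}{2F}+O(1)=\frac{A(P)}{2C}+O(1).\qquad∎$$

### C. The Extremal Profiles

Write $D(f)=f(2-f)$.

**Lemma 4.** *For each $\varepsilon\in(0,1]$ there is a smooth, strictly increasing function $Q_*$ on $[0,1]$, with $Q_*(0)=0$, whose running mean $b_*(f)=f^{-1}\int_0^fQ_*$ is less than $1$ and satisfies*
$$Q_*=\varepsilon(1-b_*)^2\varphi . \tag{9}$$
*With $\nu=\nu(\varepsilon)$, the following hold.*

*(i) $b_*(1)=\nu$, and $\mu Q_*(1)=\mu\varepsilon(1-\nu)^2\le\nu\le\mu\varepsilon$.*

*(ii) The distribution with quantile function $Q_*$ has a non-decreasing hazard rate.*

*(iii) $(1-f)Q_*(f)/f\ge(\nu-b_*(f))/(2\mu)$ for $0<f\le1$.*

*Proof.* Let
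$$y(f)={}_2F_1(\alpha,1-\alpha;1;f/2)=\sum_{i\ge0}c_i(f/2)^i,\qquad c_0=1,\quad c_{i+1}=c_i\frac{i^2+i+\varepsilon}{(i+1)^2}.$$
The coefficients are positive, and their recursion gives $(Dy')'=\varepsilon y$. Put $w=y'/(\varepsilon y)>0$ and $Q_*=\varepsilon Dw^2$. Then $(Dw)'=1-Q_*$. Integrating gives $b_*=1-(2-f)w\in[0,1)$, which proves (9).

Next,
$$b_*'=\frac{Q_*-b_*}f\le\frac{Q_*}f\le\frac{1-b_*}{2-f}.$$
Thus $w=(1-b_*)/(2-f)$ is non-decreasing, and so $Q_*$ and $b_*$ are strictly increasing.

(i) Gauss's second summation theorem states that
$${}_2F_1\Big(a,b;\frac{a+b+1}2;\frac12\Big)=\frac{\sqrt\pi\,\Gamma\big(\frac{a+b+1}2\big)}{\Gamma\big(\frac{a+1}2\big)\Gamma\big(\frac{b+1}2\big)} .$$
Apply it to $y(1)$ and to $y'(1)=\frac\varepsilon2\,{}_2F_1(1+\alpha,2-\alpha;2;\frac12)$. This shows that $b_*(1)=1-w(1)$ equals (5). The inequalities follow by integrating (9), using $0\le b_*\le\nu$.

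(ii) The reciprocal of the hazard rate at the point $Q_*(f)$ is $(1-f)Q_*'(f)$. The function
$$z=(1-f)w=(1-b_*)\frac{1-f}{2-f}$$
is nonnegative and decreasing. From $Dw'=1-Q_*-2z$ we obtain
$$(1-f)Q_*'=2\varepsilon z(1-Q_*-z).$$
The derivative of the right side is $2\varepsilon(z'Dw'-zQ_*')\le0$.

(iii) Since $(1-b_*)^2$ is decreasing, (9) and (3) give
$$\begin{aligned}\nu-b_*(f)&=\int_f^1Q_*-\frac{1-f}f\int_0^fQ_*\\&\le\varepsilon(1-b_*(f))^2\Big(\mu-\frac1f\int_0^f\varphi\Big)\\&\le\varepsilon(1-b_*(f))^2\,\mu\,(1-\varphi(f))=2\mu\,\frac{1-f}f\,Q_*(f).\qquad∎\end{aligned}$$

### D. Proof of Theorem 3

*Step 1: Profiles that attain $\rho(C)$.* Let $\varepsilon$ attain the maximum in (6). Take $N=\lceil nQ_*(U)\rceil$ with $U$ uniform on $(0,1)$, and $R=\lceil nQ_*(1)\rceil$. By Lemma 4(ii), the ratios $g(r)=S_{r+1}/S_r$ are non-increasing, so they form an error profile for large $n$.

With $f=F_k$, we have $k\ge nQ_*(f)$ and $B_k\ge nb_*(f)$. For $\eta=n/(2\varepsilon)$, equation (9) then gives $B_k+\sqrt{2\eta A_k}\ge n$. By Lemma 1,
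$$J_0(C)\ge n\Big(1-\frac C{2\varepsilon}\Big)-\frac12 .$$

With feedback, generate packets as in the periodic policy with $\theta=\mathbb EN/C$, and send each until its ACK arrives. By Lemma 4(i) and $C<\mu$, we have $\theta\ge R$ for large $n$. The rate is $C$, and the age is the same as if all $R$ copies were sent. Lemma 2 and $\mathbb EN\le n\nu+1$ give
$$J_\infty(C)\le(n\nu+1)\Big(1+\frac1{2C}\Big).$$
Hence $\liminf_nJ_0/J_\infty\ge\rho(C)$. By Theorem 2, it follows that $\rho(C)\le\kappa$ and that $J_\infty\to\infty$ along this sequence. It remains to prove the upper bound, which also gives the convergence of the ratio.

*Step 2: A constraint on an arbitrary profile.* Let $V$ be the greatest convex minorant on $(0,1]$ of
$$c\mapsto\min_j\Big(\frac{A_j}{2c}+B_j\Big).$$
Choosing a periodic policy at random at the start shows that $J_0(C)\le V(C)-3/8$.

The function $V$ is non-increasing. Take a subgradient $-\eta_0\le0$ at $C$, and put
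$$\ell=V(C)+\eta_0C,\qquad\eta=\max\{\eta_0,\ell/2\},\qquad\varepsilon=\frac\ell{2\eta}\in[C/2,1].$$
Then $A_j/(2c)+B_j+\eta c\ge\ell$ for all $j$ and all $c\in(0,1]$. Consequently
$$B_j+\sqrt{2\eta A_j}\ge\ell\qquad\text{for all }j. \tag{10}$$
Indeed, if $A_j\le2\eta$, take $c=\sqrt{A_j/(2\eta)}$. Otherwise the square root alone exceeds $2\eta\ge\ell$.

*Step 3: Comparison with the extremal profile.* Let $Q$ be the quantile function of $N/\ell$, and let $M(f)=\int_0^fQ$. By (10), the inequality
$$f-M(f)\le\sqrt{\frac{jD(f)}{\varepsilon\ell}}$$
holds at $f=F_j$. It also holds at $f=F_{j-1}$, by (10) for $j-1$, or trivially when $j=1$. Between these points the left side is affine, the right side is concave, and $Q=j/\ell$. Thus, almost everywhere on $(0,F_R)$,
$$M'\ge\frac{\varepsilon\,(f-M)_+^2}{D}.$$

By (9), $M_*=fb_*$ satisfies this relation with equality. The right side is non-increasing in $M$, so $(M-M_*)'\ge0$ wherever $M<M_*$. Both functions vanish at $0$, and therefore $M\ge M_*$.

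*Step 4: The age with feedback.* Fix $k$, and put $f=F_k$, $b=B_k/\ell$ and $d=\nu-b_*(f)\in[0,\nu]$. Step 3 gives $b\ge b_*(f)$. By (2) and (10),
$$\frac{m_k}\ell\ge b+\varepsilon(1-b)_+^2\,\frac{1-f}{2-f}.$$
The right side is non-decreasing in $b\ge0$, because $\varepsilon\le1$. We may therefore replace $b$ by $b_*(f)$. The assumption on $C$ says that $(1+C)^2\le1/(2\mu)$, so (9) and Lemma 4(iii) give
$$\frac{m_k}\ell\ge\nu-d+(1+C)^2d\ge\frac{(\nu+Cd)^2}\nu .$$

With $\eta'=\ell\nu/(2C^2)$, it follows that
$$B_k+\sqrt{2\eta'm_k}\ge\ell\Big(\nu-d+\frac{\nu+Cd}C\Big)=\ell\nu\Big(1+\frac1C\Big).$$
This holds for every $k$, so Lemma 1 yields
$$J_\infty(C)+\frac12\ge\ell\,\nu(\varepsilon)\Big(1+\frac1{2C}\Big). \tag{11}$$

*Step 5: Conclusion.* If $\eta=\eta_0$, then $V(C)=\ell(1-C/(2\varepsilon))$. Hence (6) and (11) give
$$V(C)\le\rho(C)\big(J_\infty(C)+\tfrac12\big). \tag{12}$$

If $\eta>\eta_0$, then $\varepsilon=1$ and $V(C)\le\ell$. By Lemma 4(i),
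$$\nu(1)\ge\mu(1-\mu)^2\ge2\mu C\ge2\nu(C).$$
Evaluating the expression in (6) at $\varepsilon=C$ shows that (11) again implies (12).

In both cases $J_0(C)\le\rho(C)J_\infty(C)+\kappa/2-3/8$, and $\kappa/2-3/8<1$. ∎

### E. Proof of Theorem 4

*Upper bound.* All sums over $r$ run over $0\le r<R$. The quantity $1/m_k$ is the average of $1-g(r)$ over $r<k$ with weights $S_r$, so it is non-decreasing in $k$. Thus $\Lambda_\infty=\sum_rS_r/F_R$, where $F_\infty=1$.

For $0<\gamma\le1$,
$$\sum_rS_r^\gamma\le\frac1\gamma\sum_r\frac{S_r^\gamma-S_{r+1}^\gamma}{1-g(r)}\le\frac1\gamma\sum_r\frac{S_r-S_{r+1}}{1-g(r)}=\frac1\gamma\sum_rS_r . \tag{13}$$
The first step uses $1-g^\gamma\ge\gamma(1-g)$. The second follows by summation by parts, since $1/(1-g(r))$ is non-increasing and $1-S_k^\gamma\le1-S_k$.

Let $q\ge2$ and let $U$ be uniform on $(0,1)$. For each $i=0,\dots,q-1$, place a request at the first $j$ with $\sqrt{S_j}\le(U+i)/q$, or at $R$ if there is no such $j$. End the plan at its last request, and call its length $k$. Then $Z\in\{0,1\}$, so $A(P)=\tau(P)/F_k$. Also $F_k\ge(1-q^{-2})F_R$.

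Write the first point of the grid $(U+\mathbb Z)/q$ at or above $\sqrt{S_r}$ as $\sqrt{S_r}+U_r/q$. The variable $U_r$ is uniform on $[0,1)$. Copy $r+1$ belongs to the plan only if $U<q\sqrt{S_r}$, and in that case it is sent with probability at most $(\sqrt{S_r}+U_r/q)^2$. Averaged over $U$, the probability that it is sent is at most
$$S_r+\frac{S_r^{1/2}}q+\frac{\min\{1,qS_r^{1/2}\}}{q^2}\le S_r+\frac{S_r^{1/2}}q+\frac{S_r^{1/4}}{q^{3/2}} .$$
Sum over $r$, apply (13), and fix a value of $U$ for which $\tau(P)$ is at most its mean. This gives
$$\frac{\Lambda_q}{\Lambda_\infty}\le\frac{1+2/q+4q^{-3/2}}{1-q^{-2}} .$$

*Lower bound.* Let $\lambda=1/\lceil\sqrt q\rceil$, and let $n$ be a large multiple of $1/\lambda$. Take $R=\infty$ and
$$g(r)=\begin{cases}1-n^{-3},&r<\lambda n,\\ e^{-1/n},&r\ge\lambda n.\end{cases}$$
Put $\tilde S(t)=\min\{1,e^{\lambda-t}\}$ and $\beta=n^{-2}$. Then
$$(1-\beta)\tilde S(j/n)\le S_j\le\tilde S(j/n),$$
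and so $\Lambda_\infty\le n(1+\lambda)+1$.

Consider a plan with $s\le q$ requests. If its length satisfies $k<\lambda n$, then $F_k\le\beta$ and $A(P)\ge n^2$. Otherwise put
$$t_i=\frac{k_i}n,\qquad\sigma_i=\sqrt{\tilde S(t_i)},\qquad\sigma=\sigma_{s+1},\qquad\tilde F=1-\sigma^2 .$$

For $d\ge0$ we have $d-1+e^{-d}\ge2(1-e^{-d/2})^2$, as a comparison of derivatives shows. Applying this to the part of $[t_i,t_{i+1}]$ beyond $\lambda$ gives
$$\int_{t_i}^{t_{i+1}}\big(\tilde S(t_i)-\tilde S(t)\big)\,dt\ge2(\sigma_i-\sigma_{i+1})^2 .$$
Also $\int_0^{k/n}\tilde S=(1+\lambda)\tilde F+\lambda\sigma^2$. Two applications of the Cauchy–Schwarz inequality now give
$$\sum_{i=0}^s(t_{i+1}-t_i)\tilde S(t_i)\ge(1+\lambda)\tilde F+\lambda\sigma^2+\frac{2(1-\sigma)^2}{q+1}\ge(1+\lambda)\tilde F+\xi,$$
where $\xi=2/(q+1+2/\lambda)$.

Since $F_k\le\tilde F+\beta$, once $n$ is large enough that $(1+\lambda)\beta\le\xi$ we obtain
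$$A(P)\ge\frac{\tau(P)}{F_k}\ge n(1-\beta)\,\frac{(1+\lambda)\tilde F+\xi}{\tilde F+\beta}\ge n\,\frac{1-\beta}{1+\beta}\,(1+\lambda+\xi).$$
Letting $n\to\infty$ yields
$$\kappa_q\ge1+\frac\xi{1+\lambda}=1+\frac2q-O(q^{-3/2}).\qquad∎$$
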